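# A fractal exponent for cyclic systems of variational inequalities over Euclidean convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cyclic systems of $m$ variational inequalities with inverse-strongly monotone mappings, in which the first $m-1$ step sizes are a fixed fraction $\sigma<1$ of the classical bound. The last step size has a critical value up to which the associated fixed point set is always convex. In the known estimates of this value, each of the $m$ projections costs one unit. Let the constraint set be a proper closed convex set $K\subset\mathbf R^d$, $d\ge2$, with nonempty interior, or the set of $K$-valued $L^2$ functions on a probability space. We prove that the true total cost is $m^{\alpha+o(1)}$, where $\alpha\in[0,1]$ is a geometric dimension of $K$. It is $0$ for polyhedra and $1$ for smooth convex bodies, and in the plane it is the Assouad dimension of the set of normals at smooth boundary points. If $\alpha=1$, the cost is exactly $m$ for every $m$.

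**MSC:** 47H09; 47J20; 49J40; 52A20; 28A80

**Keywords:** general system of variational inequalities; inverse-strongly monotone mapping; averaged mapping; metric projection; Assouad dimension

## 1 Introduction

Throughout, $C\ne H$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection and $N_C(x)$ for the normal cone. A mapping $F:C\to H$ is $\zeta$-inverse-strongly monotone if
$$\langle Fx-Fy,x-y\rangle\ge\zeta\|Fx-Fy\|^2,\quad\forall x,y\in C,$$
or equivalently if $I-2\zeta F$ is nonexpansive.

Let $m\ge2$, let $F_j$ be $\zeta_j$-inverse-strongly monotone, and let $\nu_j>0$ for $j=1,\dots,m$. The cyclic system asks for $x_1,\dots,x_m\in C$, with $x_{m+1}=x_1$, such that
$$\langle\nu_jF_jx_{j+1}+x_j-x_{j+1},\,x-x_j\rangle\ge0,\quad\forall x\in C,\ j=1,\dots,m.\tag{1.1}$$
A solution is determined by $x_1$, which ranges over the fixed point set $\Xi$ of
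$$G=P_C(I-\nu_1F_1)\cdots P_C(I-\nu_mF_m).$$
For $m=2$ this is the general system of Ceng, Wang and Yao [2]. Ceng and Wen [1] solve a variational inequality over the intersection of $\Xi$ with other solution sets. They assume $\nu_j<2\zeta_j$, which makes $G$ nonexpansive and $\Xi$ convex.

All the projections in $G$ are onto the same set. We ask how much they restrict the step sizes in a long cycle, and which property of the set decides this. Fix $\sigma\in(0,1)$ and put
$$\nu_j=2\sigma\zeta_j\quad(j<m),\qquad \nu_m=2s\zeta_m,\qquad r=\frac{\sigma}{1-\sigma}.\tag{1.2}$$
Then $G=G_0(I-\nu_mF_m)$, where $G_0=P_C(I-\nu_1F_1)P_C\cdots(I-\nu_{m-1}F_{m-1})P_C$. Let $R_m(C)$ be the least $R$ such that
$$\|(I-G_0)z-(I-G_0)z'\|^2\le R\bigl(\|z-z'\|^2-\|G_0z-G_0z'\|^2\bigr)\tag{1.3}$$
for all $z,z'\in H$ and all such $F_1,\dots,F_{m-1}$. This inequality says that $G_0$ is $\frac R{R+1}$-averaged. Taking $F_j=0$, $z\notin C$ and $z'=P_Cz$ shows that $R_m(C)\ge1$.

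By the composition rule of Ogura and Yamada [3] and Combettes and Yamada [4], constants of the type (1.3) are subadditive. Each factor $I-\nu_jF_j$ has constant $r$, and each projection has constant $1$. Hence
$$\rho_m(C):=R_m(C)-(m-1)r\le m.\tag{1.4}$$
We regard $\rho_m(C)$ as the cost of the projections.

Huang, Ryu and Yin [5] showed that the composition rule is tight for two arbitrary averaged mappings. Bartz, Dao and Phan [6] and Giselsson and Moursi [7] extended it to allow one factor that is not nonexpansive. Their results cover (1.1) when
$$s<1+\frac1{(m-1)r+m}.\tag{1.5}$$
These bounds do not depend on $C$. Exact averagedness constants that involve geometry are known for mappings built from two subspaces, in terms of the Friedrichs angle [8, 9].

In this paper we prove the following.

(i) The set $\Xi$ is convex for all data satisfying (1.2) if and only if
$$s\le s_m^*(C):=1+\frac1{(m-1)r+\rho_m(C)-1}\in(1,\infty].$$
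This elementary reduction holds in every Hilbert space (Theorem 3.1).

(ii) Let $K\subsetneq\mathbf R^d$, $d\ge2$, be closed and convex with nonempty interior. Let $C=K$, or $C=L^2(\mu;K)$ with $\mu$ a probability measure. Then $\rho_m(C)=m^{\alpha+o(1)}$, where $\alpha=\alpha(K)$ is the contact dimension defined below. Moreover, either (1.4) is an equality for every $m$, or it can be improved by a power of $m$. This is the main result (Theorem 3.2).

(iii) For $d=2$, $\alpha$ is the Assouad dimension of the set of unit normals at smooth boundary points, and every value in $[0,1]$ occurs (Theorem 4.1).

We do not determine the growth of $\rho_m(C)$ for arbitrary sets in infinite dimension.

## 2 Preliminaries

We often use the following identity. If $t>0$ and $Z=(1-t)X+tP$, then
$$t\bigl(\|P\|^2-\|X\|^2\bigr)=\|Z\|^2-\|X\|^2+\frac{1-t}{t}\|X-Z\|^2.\tag{2.1}$$

From now on $K$ and $\mu$ are as in (ii), and $|\cdot|$ is the Euclidean norm. The case $C=K$ corresponds to a point mass $\mu$. A boundary point of $K$ is *smooth* if it has only one outer unit normal. Such points are dense in the boundary.

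**Definition 2.1** Consider curves $(x(t),u(t))$, $t\ge0$, with $x(t)\in K$ and $u(t)\in N_K(x(t))$, that have a right derivative at $0$. The pairs $\pm(\dot x(0),\dot u(0))$, and all limits of such pairs, are called *tangent pairs*.

**Lemma 2.1**

(i) *If $(X,U)$ is tangent, then $\langle X,U\rangle\ge0$, and $(\lambda X,\vartheta U)$ is tangent for all $\lambda,\vartheta\ge0$. Every pair $(X,0)$ is tangent.*

(ii) *If $n$ is the unit normal at a smooth boundary point and $X\perp n$, then $(X,\pm n)$ is tangent.*

(iii) *Suppose that $J=P_K'(z)$ exists. Then $J$ is symmetric and $0\le J\le I$. Put $W_0=\ker J$, and put $Q=J^{-1}-I$ on $W_0^\perp$. Then the pairs*
$$(X,\ \vartheta QX+w_0),\qquad X\in W_0^\perp,\ w_0\in W_0,\ \vartheta\ge0,\tag{2.2}$$
*are tangent, and they include all pairs $(JZ,Z-JZ)$.*

*Proof* For (i), use the monotonicity of $N_K$, rescale $t$ and $u$, and use curves in the interior of $K$.

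For (ii) and (iii), use the curves $x(t)=P_K(z+tZ)$, $u(t)=z+tZ-x(t)$. If $z\in K$, then $\dot x(0)$ is the projection of $Z$ onto the tangent cone at $z$ [10]. Taking $Z=\pm X+n$ gives (ii). In (iii), $P_K$ is the nonexpansive gradient of a convex function, which gives the properties of $J$. For $\vartheta>0$, take $Z=X+QX+w_0/\vartheta$ and apply (i). The case $\vartheta=0$ is a limit. □

We call the pairs (2.2) *regular*. Multiplying either component by a positive number preserves regularity.

**Definition 2.2** Let $0<\tau\le1$, let $a\in\mathbf R^d$, and let $f$ be a unit vector. An integer $i$ is a *$\tau$-contact* of $(a,f)$ if some tangent pair $(X,n)$ satisfies
$$|n|=1,\qquad|X-a-if|\le1,\qquad\langle X,n\rangle\le1,\qquad|n-f|\le\tau.$$
Let $\Lambda_\tau(k)$ be the largest possible number of $\tau$-contacts in $\{1,\dots,k\}$. Let $\Lambda^\infty_\tau(k)$ be the largest number that occurs for arbitrarily large $|a|$. Put
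$$\alpha_\tau=\lim_{k\to\infty}\frac{\log\Lambda_\tau(k)}{\log k}.$$
The *contact dimension* of $K$ is $\alpha(K)=\alpha_1$.

For $\tau=1$ the last condition on $n$ reads $\langle n,f\rangle\ge\frac12$. Informally, a contact is a place where the line $a+\mathbf Rf$ crosses a tangent space of $K$ transversally, after that space has been translated to the origin.

**Lemma 2.2** *The limit $\alpha_\tau\in[0,1]$ exists, and $\Lambda_\tau^\infty(k)\ge k^{\alpha_\tau}$ for all $k\ge2$.*

*Proof* We omit $\tau$. By Lemma 2.1(ii) and $d\ge2$, we have $1\le\Lambda^\infty(k)\le\Lambda(k)\le k$. Split $\{1,\dots,pk\}$ into $p$ consecutive blocks of length $k$. If the $b$th block contains a contact of $(a,f)$ with pair $(X,n)$, then $b$ is a contact of $(a/k,f)$ with pair $(X/k,n)$. So at most $\Lambda(p)$ blocks contain contacts, and $\Lambda(pk)\le\Lambda(p)\Lambda(k)$. Since $\Lambda$ is nondecreasing, the limit exists.

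For fixed $k$, only boundedly many blocks are near enough to the origin to contain more than $\Lambda^\infty(k)$ contacts. Hence $\Lambda(pk)\le\Lambda(p)\Lambda^\infty(k)+c_k$. Iteration gives $\Lambda(k^q)=O(q\,\Lambda^\infty(k)^q)$, which proves the second claim. □

The next lemma is a discrete case of Dorronsoro's estimate [11].

**Lemma 2.3** *Let $Y_1,Y_2,\ldots\in\mathbf R^d$ and $\mathcal E=\sum_j|Y_{j+1}-Y_j|^2$. Consider the dyadic blocks $B=\{j_0+1,\dots,j_0+L\}$, where $L=|B|$ is a power of $2$ dividing $j_0$. Let $\omega_B$ be the largest deviation of $Y_j$, $j\in B$, from the affine function that agrees with $Y$ at $j_0+1$ and $j_0+L+1$. Then $\sum_B\omega_B^2/|B|\le4\mathcal E$.*

*Proof* For $|B|\ge2$, let $d_B$ be the deviation at the midpoint. Bessel's inequality for the Haar system, applied to the increments of $Y$, gives $\sum_B4d_B^2/|B|\le\mathcal E$. Successive midpoint interpolation gives
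$$\omega_B\le\sum_{q\ge0}\max\{d_{B'}:B'\subset B,\ |B'|=2^{-q}|B|\ge2\}.$$
Since $\sum_q2^{-q/2}\le4$, the Cauchy–Schwarz inequality yields
$$\frac{\omega_B^2}{|B|}\le4\sum_{B'\subset B}\Bigl(\frac{|B'|}{|B|}\Bigr)^{1/2}\frac{d_{B'}^2}{|B'|}.$$
Now sum over $B$. □

**Lemma 2.4** (see [12]) *Let $T$ be a nonexpansive self-mapping of a Hilbert space with $\operatorname{Fix}(T)\neq\emptyset$, and let $\mathcal A$ be strongly monotone and Lipschitz. Then the iterates $w_{n+1}=(I-\frac1{n+1}\mathcal A)Tw_n$ converge strongly to the unique $w^*\in\operatorname{Fix}(T)$ with $\langle\mathcal Aw^*,w-w^*\rangle\ge0$ for all $w\in\operatorname{Fix}(T)$.*

## 3 Main results

A *chain* is a sequence of tangent pairs $(X_j,U_j)$, $j=1,\dots,m$. It is *regular* if all its pairs are regular. For a chain we write
$$Z_j=X_j+U_j,\qquad A_j=X_{j+1}-Z_j,\qquad c_j=|Z_j|^2-|X_j|^2=|U_j|^2+2\langle X_j,U_j\rangle,$$
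$$\Delta=Z_m-X_1,\qquad E=\sum_{j\le m}c_j+\frac1r\sum_{j<m}|A_j|^2.$$
For a unit vector $f$, completing squares gives $2\langle f,\Delta\rangle-E=(m-1)r+\Gamma(f)$, where
$$\Gamma(f)=\sum_{j\le m}\bigl(2\langle f,U_j\rangle-c_j\bigr)-\frac1r\sum_{j<m}|A_j-rf|^2.\tag{3.1}$$
By (1.2), the mappings $I-\nu_jF_j$, $j<m$, are exactly the mappings $(1-\sigma)I+\sigma S_j$ with $S_j:C\to H$ nonexpansive.

The main theorem rests on five propositions.

**Proposition 3.1**

(i) *If a chain satisfies $|X_{j+1}|^2-|Z_j|^2>|A_j|^2/r$ for all $j<m$, then $|\Delta|^2\le R_m(K)(|Z_m|^2-|X_1|^2)$.*

(ii) *If $\rho\ge0$ and $\Gamma(f)\le\rho$ for all regular chains and all unit vectors $f$, then $\rho_m(L^2(\mu;K))\le\rho$.*

(iii) $\rho_m(K)\le\rho_m(L^2(\mu;K))$.

*Proof* (i) By continuity we may assume that the pairs are $\pm$ velocities of curves. For small $t>0$ we then have points $(x_j,u_j)$ and $(x_j',u_j')$ in the graph of $N_K$ whose difference is $t(X_j,U_j)+o(t)$.

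By (2.1), the hypothesis means $|Z_j-(1-\sigma)X_{j+1}|<\sigma|X_{j+1}|$. So for small $t$ there is an affine nonexpansive $S_j$ such that $(1-\sigma)I+\sigma S_j$ sends $x_{j+1}$ to $x_j+u_j$ and $x'_{j+1}$ to $x'_j+u'_j$. Apply (1.3) to $x_m+u_m$ and $x_m'+u_m'$, divide by $t^2$, and let $t\to0$.

(ii) Put $R=(m-1)r+\rho$. Scaling a regular chain by $\lambda>0$ gives $2\lambda|\Delta|-\lambda^2E\le R$. Hence $|\Delta|^2\le RE$.

Given $z_m,p_1,\dots,p_{m-1}\in\mathbf R^d$, define recursively $x_j=P_Kz_j$ and $z_{j-1}=(1-\sigma)x_j+\sigma p_{j-1}$. Consider the Lipschitz mapping
$$\Psi:(z_m,\sqrt\sigma p_1,\dots,\sqrt\sigma p_{m-1})\mapsto\Bigl(x_1,\frac{z_m-x_1}{\sqrt R},\sqrt\sigma x_2,\dots,\sqrt\sigma x_m\Bigr).$$
By the theorems of Rademacher and Fubini, for almost every argument $P_K$ is differentiable at every $z_j$. There the directional derivatives $X_j,Z_j,P_j$ of $x_j,z_j,p_j$ give a regular chain, and (2.1) yields
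$$E=|Z_m|^2-|X_1|^2+\sigma\sum_{j<m}\bigl(|P_j|^2-|X_{j+1}|^2\bigr).$$
Thus $|\Delta|^2\le RE$ says that $\|\Psi'\|\le1$ almost everywhere, so $\Psi$ is nonexpansive.

The projection onto $L^2(\mu;K)$ acts pointwise, so the resulting inequality can be integrated. Taking $p_j=S_jx_{j+1}$ then gives (1.3).

(iii) Given $F_j$ on $K$, use the mappings that send $x$ to the constant function $F_j(\int x\,d\mu)$, and test (1.3) on constant functions. □

**Proposition 3.2** *There is $c=c(\sigma)>0$ such that $\rho_m(K)\ge cm^{\alpha_1}$ for all $m\ge2$. If $\alpha_\tau=1$ for every $\tau$, then $\rho_m(K)=m$ for all $m\ge2$.*

*Proof* Fix $k\ge2$ and $\tau$. By Lemma 2.2 there is a sequence of pairs $(a,f)$ with $|a|\to\infty$ that has a common set $\mathcal I\subset\{1,\dots,k\}$ of at least $k^{\alpha_\tau}$ contacts. Let $(X^i,n^i)$ be the corresponding tangent pairs. Pass to a subsequence along which $a/|a|\to e$ and $f$, $X^i-a$, $n^i$ and $\langle X^i,n^i\rangle$ converge.

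The limit of $n^i$, still written $n^i$, is orthogonal to $e$. Let $g$ and $p^i$ be the projections onto $e^\perp$ of the limits of $f$ and $X^i-a$. Put $\hat f=g/|g|$. Then
$$\tfrac12\le|g|\le1,\qquad|p^i-ig|\le1,\qquad|n^i-\hat f|\le\tau.$$

Fix $\lambda,\gamma>0$. At each position $j=1,\dots,m$ place one of two kinds of pair:

- a *contact pair* $(\lambda X^i,\gamma n^i)$ with $i\in\mathcal I$, in which case we put $y_j=\lambda p^i$;
- a *free pair* $(\lambda a+y_j,0)$, with $y_j\in e^\perp$ arbitrary.

Let $U_j$ and $c_j$ now denote limiting values, and put $\bar A_j=y_{j+1}-y_j-U_j$. We claim that
$$\rho_m(K)\ge\sum_j\bigl(2\langle\hat f,U_j\rangle-c_j\bigr)-\frac1r\sum_{j<m}|\bar A_j-r\hat f|^2.\tag{3.2}$$
To see this, let $\eta>0$ and rescale the first component $X_j$ of each pair so that
$$|X_j|^2=\lambda^2|a|^2+\sum_{l<j}\bigl(c_l+|\bar A_l|^2/r+\eta\bigr).$$
The scaling factors tend to $1$, and afterwards $X_j-\lambda a\to y_j$. So Proposition 3.1(i) eventually applies. Passing to the limit and letting $\eta\to0$ gives
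$$|y_m+U_m-y_1|^2\le R_m(K)\Bigl(\sum_jc_j+\frac1r\sum_j|\bar A_j|^2\Bigr).$$
An inequality $|\Delta|^2\le RE$ implies $2\langle\hat f,\Delta\rangle-E\le R$. Completing squares as in (3.1) proves (3.2).

For the first assertion take $\tau=1$ and $\lambda=\gamma=\frac14$. Each contact pair contributes at least $\gamma-\gamma^2-2\lambda\gamma=\frac1{16}$ to the first sum in (3.2). With a single contact pair the second sum can be made zero, so $\rho_m(K)\ge\frac1{16}$ for all $m$.

For large $m$, take $k=\lfloor(m-1)r\rfloor$ and an integer $L>2r$ with $(2r+1)^2/(L-2r)\le\frac1{32}$. The numbers $t_i=i|g|/4$ lie in $[0,(m-1)r]$. We can keep at least $|\mathcal I|/(8L)$ indices $i\in\mathcal I$ whose $t_i$ are at least $L$ apart. Place the pair of each kept $i$ at a position $j$ with $|(j-1)r-t_i|\le r$, and place free pairs elsewhere.

Between consecutive contact positions $j<j'$, the sum of the vectors $\bar A_l-r\hat f$ is prescribed and has norm at most $2r+1$. Choose the free $y_l$ so that these vectors are equal. Their total cost in (3.2) is at most
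$$\frac{(2r+1)^2}{(j'-j)r}\le\frac1{32}.$$
Before the first contact and after the last, make these vectors zero. This gives $\rho_m(K)\ge k^{\alpha_1}/(256L)$.

For the second assertion we have $\mathcal I=\{1,\dots,k\}$. Take $\gamma=1$ and $\lambda=2m(r+1)/k$. At every position $j$ place a contact pair with $|y_j-(j-1)(r+1)\hat f|\le2\lambda$. Then (3.2) gives
$$\rho_m(K)\ge m(1-\tau^2-2\lambda)-m(4\lambda+\tau)^2/r.$$
Let $k\to\infty$ and $\tau\to0$, and use (1.4). □

For the upper bound we must also handle pairs whose normal is almost orthogonal to the direction of motion $v$. The next proposition moves such a pair so that the displacement $tv$ is replaced by a displacement $tw$ nearly parallel to the new normal.

**Proposition 3.3** *Let $k\ge2$ and $0<\varepsilon\le\frac12$. There is $\ell_0=\ell_0(d,k,\varepsilon)\geq1$ with the following property. Suppose that $(X,n)$ is regular, $|n|=1$, $v\in\mathbf R^d$, $\delta>0$ and*
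$$\langle X,n\rangle\le\delta\le\langle v,n\rangle.$$
*Then there is $w$ with $|w|\ge\delta/(2d)$ such that, whenever $\ell\ge\ell_0$ and $|t|\le k\ell$, some regular pair $(X',n')$ with $|n'|=1$ satisfies*
$$|X'-(X-tv+tw)|\le\varepsilon\ell|w|,\quad\langle X',n'\rangle\le\varepsilon\ell|w|,\quad\Bigl|n'-\frac w{|w|}\Bigr|\le\varepsilon,\quad\langle v,n'\rangle\ge\frac{|w|}2.$$

*Proof* Write $n=\vartheta QX+w_0$ as in (2.2). If $\langle v,w_0\rangle\ge\delta/2$, take $w=P_{W_0}v$, $X'=X-tv+tw$ and $n'=w/|w|$.

Otherwise $\langle v,\vartheta QX\rangle>\delta/2$. Let $(e_i)$ be an orthonormal eigenbasis of $Q$, with eigenvalues $h_1\ge h_2\ge\cdots\ge0$. Subscripts denote coordinates in this basis. Put $\|Y\|_Q^2=\langle Y,QY\rangle$ and $\lambda_i=\sqrt{h_i}\,|v_i|$. Some index $i_0$ has $v_{i_0}n_{i_0}\ge\delta/(2d)$. Hence $|v_{i_0}|\ge\delta/(2d)$ and
$$\vartheta\|X\|_Q^2\le\delta\le2d\,\vartheta\lambda_{i_0}\|X\|_Q,$$
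so that $\|X\|_Q\le2d\lambda_{i_0}$.

Put $\kappa=\varepsilon/2$, $\gamma=\kappa^2/(2k\sqrt d)$ and $\ell_0=4d\gamma^{-d}\kappa^{-2}$. Start with $p=i_0$. As long as some $i>p$ has $\lambda_i>\gamma\lambda_p$, replace $p$ by that $i$. At the end,
$$\lambda_p\ge\gamma^d\lambda_{i_0}>0,\qquad\lambda_i\le\gamma\lambda_p\quad(i>p).$$
Let $W=W_0\oplus\operatorname{span}(e_1,\dots,e_p)$ and $w=P_Wv$. Then $|w|\ge\delta/(2d)$ and $\lambda_p\le\sqrt{h_p}|w|$. Consequently, for $\ell\ge\ell_0$,
$$\|X\|_Q\le\tfrac12\kappa^2\ell\sqrt{h_p}|w|,\qquad|P_WX|\le\tfrac12\kappa^2\ell|w|,\qquad\|v-w\|_Q\le\frac{\kappa^2}{2k}\sqrt{h_p}|w|.$$
The vector $X''=P_{W^\perp}(X-tv)$ therefore satisfies $\|X''\|_Q\le\kappa^2\ell\sqrt{h_p}|w|$. With $\eta=\kappa\ell h_p$, define
$$X'=X''+\eta\sum_{i\le p}\frac{v_i}{h_i}e_i,\qquad U'=QX'+\eta P_{W_0}v=\eta w+QX'',\qquad n'=\frac{U'}{|U'|}.$$
The pair $(X',n')$ is regular. We check the four estimates.

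We have $X-tv+tw=X''+P_WX$ and $|X'-X''|\le\kappa\ell|w|$, which gives the first.

Next, $QX''\perp w$ and $|QX''|\le\sqrt{h_p}\|X''\|_Q\le\kappa\eta|w|$. So $|U'|\ge\eta|w|$ and $|n'-w/|w||\le\kappa$, which gives the third.

The second follows from
$$\langle X',U'\rangle\le\|X''\|_Q^2+\eta^2|w|^2/h_p\le2\kappa\ell\eta|w|^2.$$

Finally, $|\langle v-w,n'\rangle|\le\|v-w\|_Q\|X''\|_Q/(\eta|w|)\le\kappa|w|$. Hence $\langle v,n'\rangle\ge(1-2\kappa)|w|\ge|w|/2$. □

**Proposition 3.4** *Let $\alpha_\tau<\beta<1$. There is $M\ge1$ with the following property. Let $v\in\mathbf R^d$, and for $i=1,\dots,q$ let $X_i\in\mathbf R^d$, $t_i\in[i-1,i]$ and $\delta_i\ge0$. Whenever $\delta_i>0$, suppose that there is a regular pair $(X_i,n_i)$ with $|n_i|=1$ and $\langle X_i,n_i\rangle\le\delta_i\le\langle v,n_i\rangle$. Put $Y_i=X_i-t_iv$. Then*
$$\sum_i\delta_i^2\le M\sum_{i<q}|Y_{i+1}-Y_i|^2+Mq^\beta\hat\delta^2.\tag{3.3}$$
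*Here either $\hat\delta=0$, or there are an index $i$ and a regular pair $(\hat X,\hat n)$ with*
$$|\hat n|=1,\qquad|\hat X-X_i|\le M\hat\delta,\qquad\langle\hat X,\hat n\rangle\le M\hat\delta,\qquad0<\hat\delta\le\langle v,\hat n\rangle.$$

*Proof* Fix $k\ge2$ with $\Lambda_\tau(k)\le k^\beta$, and put $\varepsilon=\tau/8$. Implied constants depend only on $d,k,\tau,\beta$. We may assume that some $\delta_i$ is positive.

For each $i$ with $\delta_i>0$, take $w_i$ from Proposition 3.3. Put $\hat\delta=\frac12\max|w_i|$. The pair $(\hat X,\hat n)$ is supplied by that proposition with $t=0$ and $\ell=\ell_0$. It remains to bound $\sum|w_i|^2$.

Partition $\mathbf R^d\setminus\{0\}$ into classes, each lying within $\varepsilon|w|/k$ of a representative $w$. This can be done with $O(1)$ representatives in each shell $2^p\le|w|<2^{p+1}$. Fix a class with representative $w$, and call $i$ a *member* if $w_i$ lies in it.

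Use the tree of $k$-adic blocks of integers whose root contains $\{1,\dots,q\}$ and has length less than $kq$. Call a block $B$ of length $k\ell$ *flat* if $|Y_i-Y_{i'}|\le\varepsilon\ell|w|$ for all $i,i'\le q$ in $B$.

We claim that a flat block with $\ell\ge\ell_0$ has at most $k^\beta$ children containing members. Let $B=\{T+1,\dots,T+k\ell\}$, and let $i$ be a member in its $b$th child. Apply Proposition 3.3 with $t=t_i-T\in[(b-1)\ell,b\ell]$. Since $X_i-tv=Y_i+Tv$, we get
$$|X'-(Y_{T+1}+Tv+tw)|\le4\varepsilon\ell|w|,\qquad\langle X',n'\rangle\le2\varepsilon\ell|w|,\qquad\Bigl|n'-\frac w{|w|}\Bigr|\le3\varepsilon.$$
Therefore the pair $(X'/(\ell|w|),n')$ makes $b$ a $\tau$-contact of $(a,f)$, where
$$f=\frac w{|w|},\qquad a=\frac{Y_{T+1}+Tv}{\ell|w|}-\frac f2.$$
These do not depend on $i$, and the claim follows.

By induction on the tree, a block $B$ contains at most
$$k\ell_0\Bigl(|B|^\beta+k\sum_{B'\subset B\text{ not flat}}|B'|^\beta\Bigr)\tag{3.4}$$
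members. Indeed, the bound is trivial if $|B|<k\ell_0$. For a larger flat block it follows from the claim. For any other block the term $B'=B$ pays for all $k$ children.

Let $\mathcal E(B)$ be the sum of $|Y_{i+1}-Y_i|^2$ over consecutive indices in $B$. If $B$ is not flat for $w$, then $|w|^2\le(k/\varepsilon)^2\mathcal E(B)/|B|$ by the Cauchy–Schwarz inequality. So the sum of $|w|^2$ over all classes for which $B$ is not flat is $O(\mathcal E(B)/|B|)$. Likewise, the sum of $|w|^2$ over all classes having members is $O(\hat\delta^2)$.

Multiply (3.4) for the root by $|w|^2$ and sum over the classes having members. We obtain
$$\sum_i|w_i|^2=O\Bigl(q^\beta\hat\delta^2+\sum_B|B|^{\beta-1}\mathcal E(B)\Bigr).$$
Blocks of equal length are disjoint and $\beta<1$, so (3.3) follows. □

**Proposition 3.5** *If $\alpha_\tau<\beta<1$, there is $c'=c'(K,\sigma,\tau,\beta)$ such that $\Gamma(f)\le c'm^\beta$ for all $m$, all regular chains and all unit vectors $f$.*

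*Proof* Put $b_j=A_j-rf$ for $j<m$. Continue the sequence by setting $b_j=0$ for $j\ge m$, $U_j=0$ for $j>m$, and $X_{j+1}=X_j+U_j+b_j+rf$. Define
$$Y_j=X_j-jrf,\qquad\mathcal E=\sum_j|Y_{j+1}-Y_j|^2,\qquad\mathcal E_0=\sum_jc_j+\frac1r\sum_j|b_j|^2.$$
Then $\mathcal E\le2(1+r)\mathcal E_0$ and $\Gamma(f)=2\sum_j\langle f,U_j\rangle-\mathcal E_0$.

Let $q$ and $l\ge2/r$ be powers of $2$, to be chosen, and put $L=ql$. Consider the dyadic blocks $B$ of length $L$ that meet $\{1,\dots,m\}$. Let $v_B$, $\bar U_B$ and $\bar b_B$ be the means over $B$ of $X_{j+1}-X_j$, $U_j$ and $b_j$.

*Step 1: replacing $rf$ by the local velocity.* We have $rf=v_B-\bar U_B-\bar b_B$ and $-\langle\bar U_B+\bar b_B,\bar U_B\rangle\le|\bar b_B|^2/4$. Hence
$$\Gamma(f)\le\sum_B\sum_{j\in B}\Bigl(\frac2r\langle v_B,U_j\rangle-\frac{c_j}2\Bigr)-\frac{\mathcal E_0}2.$$
If $U_j\ne0$, let $n_j=U_j/|U_j|$. Put $\delta_j=\langle v_B,n_j\rangle$ if $U_j\ne0$ and $\langle X_j,n_j\rangle<\frac2r\langle v_B,n_j\rangle$, and put $\delta_j=0$ otherwise. Maximizing each summand over $|U_j|$ gives
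$$\Gamma(f)\le\frac2{r^2}\sum_j\delta_j^2-\frac{\mathcal E}{4(1+r)}.\tag{3.5}$$

*Step 2: inside a block.* Split $B=\{j_0+1,\dots,j_0+L\}$ into $q$ parts of length $l$. In each part choose an index $j$ with the largest $\delta_j$. Apply Proposition 3.4 with $v=v_B$ to the points $X_j/l$ and the times $(j-j_0-1)/l$. Its hypothesis holds because $l\ge2/r$. With $\omega_B$ as in Lemma 2.3, the sum of squared increments in (3.3) is at most $4q\omega_B^2/l^2$. Thus
$$\sum_{j\in B}\delta_j^2\le4Mq^2\frac{\omega_B^2}L+MLq^{\beta-1}\hat\delta_B^2.\tag{3.6}$$
If $\hat\delta_B>0$, we also obtain $j_B\in B$ and a regular pair $(\hat X_B,\hat n_B)$ with $|\hat n_B|=1$ and
$$|\hat X_B-X_{j_B}|\le Ml\hat\delta_B,\qquad\langle\hat X_B,\hat n_B\rangle\le Ml\hat\delta_B,\qquad\hat\delta_B\le\langle v_B,\hat n_B\rangle.$$

*Step 3: across the blocks.* If $\hat\delta_B>2|v_B-rf|$, put $\delta_B'=\hat\delta_B/2$, so that $\delta'_B\le\langle rf,\hat n_B\rangle$. Otherwise put $\delta'_B=0$, and reset $\hat X_B=X_{j_B}$ for any $j_B\in B$.

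Suppose that $q^2\ge48M^3$, so in particular $q\ge2M$. Then Proposition 3.4 applies with $v=rf$ to the points $\hat X_B/L$, the times $j_B/L$ and the numbers $\delta_B'$. The vector $(\hat X_B-j_Brf)/L$ is within $2M\delta_B'/q$ of $Y_{j_B}/L$, and consecutive indices $j_B$ differ by less than $2L$. Since $\hat\delta\le|v|=r$ in (3.3),
$$\sum_B\delta_B'^2\le M\Bigl(\frac{6\mathcal E}L+\frac{24M^2}{q^2}\sum_B\delta_B'^2\Bigr)+Mr^2m^\beta.$$
Absorb the middle term and use $\sum_B|v_B-rf|^2\le\mathcal E/L$. This gives
$$\sum_B\hat\delta_B^2\le52M\frac{\mathcal E}L+8Mr^2m^\beta.$$
Together with (3.6), it yields
$$\sum_j\delta_j^2\le4Mq^2\sum_{|B|=L}\frac{\omega_B^2}L+52M^2q^{\beta-1}\mathcal E+8M^2r^2Lm^\beta.\tag{3.7}$$

*Step 4: choice of scales.* Put $\eta=r^2/(16(1+r))$. Fix $q$ with $q^2\ge48M^3$ and $52M^2q^{\beta-1}\le\eta$. Then fix an integer $P\ge16Mq^2/\eta$. By Lemma 2.3, one of the $P$ smallest admissible values of $l$ satisfies $\sum_{|B|=L}\omega_B^2/L\le4\mathcal E/P$.

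For this value, the first two terms on the right of (3.7) total at most $2\eta\mathcal E$. So (3.5) gives $\Gamma(f)\le16M^2Lm^\beta$, and $L$ is bounded independently of the chain, $f$ and $m$. □

We can now prove the two theorems. The product space mapping in the first proof is of Douglas–Rachford type. The idea of letting one operator compensate for the other comes from the adaptive Douglas–Rachford method; see [6].

**Theorem 3.1** *Let $C\ne H$ be a nonempty closed convex subset of a real Hilbert space, and assume* (1.2).

(a) *If $s\le s_m^*(C)$, then $\Xi$ is closed and convex, and it is nonempty when $C$ is bounded. If $s<s_m^*(C)$, then $F_m$ is constant on $\Xi$.*

(b) *If $s>s_m^*(C)$, there are strongly monotone, $\zeta_j$-inverse-strongly monotone mappings $F_j$ for which $\Xi$ is not convex.*

*Proof* Put $R=R_m(C)$. The condition $s\le s_m^*(C)$ means $\kappa:=1/R+1/s\ge1$.

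(a) Put $\theta=R/(R+1)$. By (1.3) and (2.1), $G_0=(1-\theta)I+\theta S_0$ with $S_0$ nonexpansive. Also $I-\nu_mF_m=(1-s)I+sS_m$ with $S_m$ nonexpansive. Extend $S_m$ to $H$ by the Kirszbraun–Valentine theorem. Define
$$\mathbf T(z,x)=\Bigl(S_0z+\frac D\theta,\ S_mx-\frac Ds\Bigr),\qquad D=\frac{S_mx-S_0z}\kappa.\tag{3.8}$$
If $(\tilde z,\tilde x)=\mathbf T(z,x)$, then $\tilde z-\tilde x=D$, and
$$\theta\|S_0z\|^2+s\|S_mx\|^2=\theta\|\tilde z\|^2+s\|\tilde x\|^2+(\kappa-1)\|D\|^2.$$
The same identity holds for differences. So $\mathbf T$ is nonexpansive for the norm $(\theta\|z\|^2+s\|x\|^2)^{1/2}$. Its fixed points are the pairs with $x=G_0z$ and $z=x-\nu_mF_mx$. Hence the closed set $\Xi$ is a linear image of the convex set $\operatorname{Fix}(\mathbf T)$.

For $0<\lambda<1$, the fixed point of the contraction $\lambda\mathbf T$ satisfies
$$x=\lambda G_0z+(1-\lambda)(1-\theta)z,\qquad z=(1-s)x+s\lambda S_mx.$$
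If $C$ is bounded, these points stay bounded as $\lambda\uparrow1$. The demiclosedness principle then gives a fixed point of $\mathbf T$.

For two fixed points of $\mathbf T$ with difference $(Z,X)$, (1.3) and (2.1) give
$$\frac1R\|Z-X\|^2\le\|Z\|^2-\|X\|^2\le\Bigl(1-\frac1s\Bigr)\|Z-X\|^2.$$
If $\kappa>1$, this forces $Z=X$. Thus $F_m$ is constant on $\Xi$.

(b) Now $1-1/s>1/R$. By the minimality of $R$, there are $S_1,\dots,S_{m-1}$ and $z,z'$ such that, with $x=G_0z$, $x'=G_0z'$, $Z=z-z'$ and $X=x-x'$,
$$\|Z\|^2-\|X\|^2<\Bigl(1-\frac1s\Bigr)\|Z-X\|^2.$$
Multiplying the $S_j$ by a number slightly less than $1$, we may assume that they are strict contractions.

By (2.1), $\|Z-(1-s)X\|<s\|X\|$. So $x\ne x'$, and there is an affine strict contraction $S_m$ such that $(1-s)I+sS_m$ sends $x,x'$ to $z,z'$. The mappings $F_j=(I-S_j)/(2\zeta_j)$ are strongly monotone, and $x,x'\in\Xi$.

Write $G=P_C(I-\nu_1F_1)G_1$, and put $\bar x=(x+x')/2$ and $y=G_1\bar x$. If $y\in\{G_1x,G_1x'\}$, then $\bar x\notin\Xi$. Otherwise add $\varepsilon\varphi(\cdot)X$ to $S_1$, where $\varphi$ is Lipschitz, equals $1$ at $y$, and vanishes at $G_1x$ and $G_1x'$. For small $\varepsilon$, $S_1$ remains a strict contraction and $x,x'$ remain in $\Xi$. But $\bar x\in\Xi$ requires $\langle y-\nu_1F_1y-\bar x,X\rangle=0$, which holds for at most one $\varepsilon$. □

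**Theorem 3.2** *Let $K\subsetneq\mathbf R^d$, $d\ge2$, be closed and convex with nonempty interior, and put $\alpha=\alpha(K)$. Let $C=K$ or $C=L^2(\mu;K)$, where $\mu$ is a probability measure, and fix $\sigma\in(0,1)$. For every $\beta>\alpha$ there are $c,c'>0$, depending only on $K,\sigma,\beta$, such that*
$$cm^\alpha\le\rho_m(C)\le c'm^\beta,\quad\forall m\ge2.$$
*Moreover, $\alpha_\tau=\alpha$ for all $\tau\in(0,1]$, and the following alternative holds.*

(a) *If $\alpha=1$, then $\rho_m(C)=m$ for every $m\geq2$, and $m(s_m^*(C)-1)\to1-\sigma$.*

(b) *If $\alpha<1$, then $m(s_m^*(C)-1)\to(1-\sigma)/\sigma$.*

*Proof* Propositions 3.2 and 3.1(iii) give the lower bound. Let $\beta>\alpha_\tau$. Then $\rho_m(C)=O(m^\beta)$, by Propositions 3.5 and 3.1(ii) if $\beta<1$, and by (1.4) if $\beta\ge1$. The choice $\tau=1$ gives the upper bound.

Comparing the two bounds shows that $\alpha_1\le\alpha_\tau$, and the reverse inequality is clear from Definition 2.2. So if $\alpha=1$, the second part of Proposition 3.2 applies. The two limits follow from the definition of $s_m^*(C)$ and the identity $r+1=1/(1-\sigma)$. □

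**Remark 3.1** For the sets in Theorem 3.2, our results sharpen the bounds from [3, 4, 6, 7] in two respects.

(i) The composition bound (1.4) is optimal for all $m$ exactly when $\alpha=1$. In every other case it overestimates the cost of the projections by a factor $m^{1-\alpha+o(1)}$.

(ii) If $\alpha<1$, the admissible excess of $\nu_m$ over $2\zeta_m$ is asymptotically $1/\sigma$ times the excess allowed by (1.5), and no larger factor is possible.

## 4 Applications

We first compute the exponent. The Assouad dimension $\dim_A\Sigma$ of a set $\Sigma$ is the infimum of all $\beta$ such that, uniformly in $\varrho>0$ and $k\ge1$, the part of $\Sigma$ in any ball of radius $\varrho$ can be covered by $O(k^\beta)$ balls of radius $\varrho/k$. It is unchanged by closure and by bi-Lipschitz mappings, and it is stable under finite unions; see [13].

**Theorem 4.1** *Let $K$ be as in Theorem* 3.2.

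(a) *If $K$ is a polyhedron, then $\alpha(K)=0$.*

(b) *If $K$ is bounded and all its boundary points are smooth, then $\alpha(K)=1$.*

(c) *If $d=2$, then $\alpha(K)=\dim_A\Sigma$, where $\Sigma$ is the set of unit normals at smooth boundary points. Every value in $[0,1]$ is attained by a bounded planar set.*

*Proof* (a) The graph of $N_K$ is a finite union of products of a face with its normal cone. So every tangent pair lies in $W^\perp\times W$ for one of finitely many subspaces $W$. A $1$-contact $i$ arising from $W$ satisfies $|P_W(a+if)|\le1$ and $|P_Wf|\ge\frac12$. Hence each $W$ gives at most five contacts.

(b) Every unit vector is the normal at some smooth point. By Lemma 2.1, all orthogonal pairs are tangent. If $a\perp f$ and $|a|$ is large, then each of $1,\dots,k$ is a contact.

(c) Let $\mathcal L$ be the union of the lines $n^\perp$, $n\in\overline\Sigma$. We first show that every tangent pair $(X,U)$ with $U\ne0$ has $X\in\mathcal L$. If $\dot u(0)\ne0$, then $u(t)\ne0$ for small $t>0$, so $x(t)$ stays on the boundary. Thus $\dot x(0)$ is zero or a one-sided tangent vector. One-sided tangent lines of a convex curve are limits of tangent lines at smooth points. Since $\mathcal L$ is closed, the assertion passes to limits of pairs.

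Let $i$ be a $1$-contact of $(a,f)$ with pair $(X,n)$. Apart from at most eleven values of $i$, we have $|X|\ge4$. The component of $n$ along the line $\mathbf RX\subset\mathcal L$ is then at most $\frac14$. Since $\langle n,f\rangle\ge\frac12$, this line makes an angle $\phi$ with $f$ such that $|\sin\phi|\ge\frac14$. It therefore meets $a+\mathbf Rf$ at a point $a+tf$ with $|t-i|\le4$.

The crossing parameter $t$ is an affine function of $\cot\phi$, and $\cot$ is bi-Lipschitz on this range of angles in $(0,\pi)$. Hence $\Lambda_1(k)=O(k^\beta)$ for every $\beta>\dim_A\Sigma$.

Conversely, let $\mathcal J$ be an arc of the unit circle of length at most $\pi/3$, and let $f$ be a unit vector orthogonal to its midpoint. Choose $a$ so that the segment $a+[0,k]f$ projects radially onto $\mathcal J$. By Lemma 2.1(ii), each point of $\mathcal L$ on this segment is within distance $1$ of $a+if$ for some $1$-contact $i\in\{1,\dots,k\}$. So $\mathcal L\cap\mathcal J$ is covered by $\Lambda_1(k)$ arcs of length $O(|\mathcal J|/k)$. This gives $\dim_A\Sigma\le\alpha(K)$.

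Finally, let $\Sigma_0$ be a closed subset of the unit circle containing the four coordinate directions. Put
$$K=\{x:\langle x,n\rangle\le1,\ \forall n\in\Sigma_0\}.$$
Every boundary point of $K$ has a normal in $\Sigma_0$. Since $K$ contains the unit disc, each $n\in\Sigma_0$ is a smooth boundary point with normal $n$. Thus $\Sigma=\Sigma_0$. Finite sets, self-similar Cantor sets of angles, and arcs give all dimensions in $[0,1]$. □

**Remark 4.1** In the last construction, add to the coordinate directions either the angles $2^{-k}$ or the angles $1/k$,  $k\ge1$. The Assouad dimensions are $0$ and $1$, respectively [13]. Both sets $K$ have countably many edges. The first has $\rho_m=m^{o(1)}$, while the second has $\rho_m=m$ for all $m$, like a disc. Angles in the middle-third Cantor set give $\rho_m=m^{\log2/\log3+o(1)}$.

We end by solving a hierarchical problem of the kind treated in [1], for every $s$ below the critical value.

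**Theorem 4.2** *Assume* (1.2) *with $s<s_m^*(C)$, and let $F_m$ be $\zeta_m$-inverse-strongly monotone on all of $H$. Let $S:H\to H$ be nonexpansive with $\Omega=\Xi\cap\operatorname{Fix}(S)\ne\emptyset$, and let $A:H\to H$ be strongly monotone and Lipschitz. With $\mathbf T$ and $\theta$ as in* (3.8), *define*
$$\begin{cases}(\tilde z_n,\tilde x_n)=\frac12\mathbf T(z_n,x_n)+\frac12(z_n,Sx_n),\\[2pt] z_{n+1}=\tilde z_n-\dfrac{\tilde z_n-\tilde x_n}{(n+1)\theta},\\[6pt] x_{n+1}=\tilde x_n-\dfrac{A\tilde x_n+\tilde x_n-\tilde z_n}{(n+1)s}.\end{cases}$$
*Then $\{x_n\}$ converges strongly to the unique $x^*\in\Omega$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in\Omega$.*

*Proof* Use the weighted inner product from the proof of Theorem 3.1. The first line applies the mean $T$ of two nonexpansive mappings with a common fixed point. Hence $\operatorname{Fix}(T)$ is their common fixed point set. By Theorem 3.1(a), it equals $\{(x+b,x):x\in\Omega\}$ for a fixed vector $b$.

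Put $\mathcal A(z,x)=((z-x)/\theta,(Ax+x-z)/s)$. For two points $w,w'$ with difference $(Z,X)$,
$$\langle\mathcal Aw-\mathcal Aw',w-w'\rangle=\langle Ax-Ax',X\rangle+\|Z-X\|^2.$$
So $\mathcal A$ is strongly monotone, and it is clearly Lipschitz. On $\operatorname{Fix}(T)$ we have $\langle\mathcal Aw^*,w-w^*\rangle=\langle Ax^*,x-x^*\rangle$. Lemma 2.4 completes the proof. □
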